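# Top-k Neurons Are Not Enough: Limits of Neural Network Training via Approximate Detection of Firing Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-layer network with $m$ shifted ReLU neurons, only about $m^{4/5}$ neurons fire on each input. Alman, Liang, Song, Zhang and Zhuo (2022) detect these neurons exactly and obtain $\widetilde O(m^{4/5}n^2d)$ time per iteration for $n$ data points in $\mathbb R^d$. They ask for a theory of training that identifies firing neurons only approximately, for instance by keeping the $k$ largest inner products.

We show that top-$k$ detection cannot improve the exponent $4/5$ on all datasets. For every $\gamma<4/5$ there are four labeled points in $\mathbb R^3$ that gradient descent fits, but on which top-$k$ training with $k\le m^\gamma$ makes no progress, however long it runs. We complement this example with a necessary and sufficient condition for training with a rank-based detector to converge in the wide limit. Keeping the top 99% of the firing neurons can make the loss grow to $\sqrt m$. In contrast, every monotone detector that reports each firing neuron with probability at least $1/2$ converges, and the constant $1/2$ is optimal.

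## 1 Introduction

Sparse activation is a natural source of savings in neural network training. A neuron that does not fire on an input receives no gradient from it, so an iteration only needs to process the neurons that fire.

Song, Yang and Zhang [SYZ21] made this precise for two-layer networks with ReLU threshold $b=\sqrt{0.4\ln m}$, where $O(m^{4/5})$ neurons fire on each input. Alman, Liang, Song, Zhang and Zhuo [ALS+22] removed the exponential preprocessing of that algorithm. Their correlation trees give $\widetilde O(m^{4/5}n^2d)$ time per iteration. They also proved a conditional lower bound for exact detection of firing neurons.

Practical systems [CMF+20, CLP+21] look only for neurons with the largest inner products, and the second open question of [ALS+22] asks for a theoretical account of this approach. It would speed up their algorithm directly. A correlation tree finds its $k$ largest leaves in $\widetilde O(k)$ time. If only those neurons are updated, then the trees and the exact predictions can be maintained in $\widetilde O(kn^2d)$ time per iteration. This leads to the following question:

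> *Can training use only the top $k\ll m^{4/5}$ neurons of each input? More generally, which firing neurons can a detector afford to miss?*

### 1.1 Our Result: A Lower Bound

The answer to the first question is no, even when the residuals are computed exactly.

**Theorem 1.1 (Main result, informal version of Theorem 3.1).** *For every $\gamma<4/5$ there are four points in $\mathbb R^3$ with labels $\pm1$, independent of $m$, with the following property. For every $k\le m^\gamma$, with high probability over the initialization, top-$k$ training has loss at least $2-o(1)$ at every iteration.*

The all-zero predictor has loss $2$. The exponent is tight, since top-$k$ training with $k\ge m^{4/5}$ fits every fixed dataset (Corollary 4.6). The theorem is about this training rule and uses no complexity assumption. Its proof has two parts.

**Why training stalls.** The dataset is a small square with XOR labels. A neuron in the top $k$ of one corner is far above the threshold, so it fires on all four corners. Updating it adds a linear function to the predictions, and linear functions are uncorrelated with XOR.

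**Why it never recovers.** The residual persists, so the weights tend to infinity and an analysis near initialization does not apply. A selected neuron could eventually stop firing on some corner. We rule this out by showing that each corner acquires about $k$ neurons that move outward together. They raise the cutoff for the top $k$ faster than the four inner products of any neuron can spread apart.

### 1.2 Our Result: A Characterization

For the second question, we describe a detector by a *recall curve* $g$. If $F$ neurons fire on an input, the one of rank $j$ is reported with probability $g(j/F)$. Write $g(x)=\nu([x,1])$, which expresses $g$ as a signed mixture of the rules "keep the top $\theta$ fraction". Define

$$N_g(\omega):=\int_{(0,1]}\sqrt\theta\,\cos(\omega\ln\theta)\,d\nu(\theta).\tag{1}$$

**Theorem 1.2 (Informal version of Theorem 4.2).** *Consider datasets of fixed size with pairwise distances $\Omega(1/\sqrt{\log m})$. If $N_g\ge0$ everywhere, then training converges at a linear rate on all of them. Otherwise, on one of them the loss grows from $O(1)$ to $\sqrt m$.*

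We call the detector *safe* in the first case. Corollary 4.5 gives the following examples.

| Firing neurons reported | Safe? |
|---|---|
| A uniform sample, even of size about $m^{3/5}$ | Yes |
| The top $\theta$ fraction, for any $\theta<1$ | No, already on four points |
| Each with probability at least $1/2$, non-increasing in the rank | Yes |
| The top 99%, and each of the rest with probability $0.49$ | No |
| Each with probability at least $0.99$, without monotonicity | Not always |

In particular, reporting more firing neurons can make a safe detector unsafe.

### 1.3 Related Work

**Detection of firing neurons.** The sublinear-time training algorithms of [SYZ21, ALS+22, DHS+22, QSY23] identify all firing neurons. SLIDE [CMF+20] and MONGOOSE [CLP+21] use locality-sensitive hashing and are evaluated empirically. We know of no earlier lower bound on $k$, or characterization of detectors, for this model.

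**Sparsified gradients.** The meProp method [SRMW17] keeps the largest coordinates of a backpropagated gradient. Sufficient conditions for such methods to converge appear in [ZYR+19, MJS21], and Liao and Kyrillidis [LK21] analyze random neuron masks. The closest negative result we know is due to Beznosikov, Horváth, Richtárik and Safaryan [BHRS20], who show that top-1 gradient compression can diverge on a sum of three quadratics. Our example concerns selection by activation in a randomly initialized network, and it determines the critical exponent of $k$.

**Kernels for modified gradients.** Section 4 uses the usual induction near initialization [DZPS19]. A modified backward pass leads to a mixed tangent kernel, as in the work of Eilers, Memmesheimer and Goedeke [EMG24], whose training theorem assumes positive definiteness. We determine when that property holds for rank-based detectors. Our calculation uses the Gaussian tail limit of Hüsler and Reiss [HR89] and a Fourier identity from option pricing [Lew01]. We prove the forms that we need.

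**Roadmap.** Section 2 defines the model. Section 3 proves the lower bound, and Section 4 proves the characterization. Section 5 lists open questions. Two probabilistic lemmas are proved in the appendix.

## 2 Preliminaries

**Basic Notation.** Vector norms are Euclidean. We write $Z$ for a standard Gaussian and $\overline\Phi(x)=\Pr[Z>x]$. "With high probability" (w.h.p.) means with probability tending to $1$ as $m\to\infty$. We always take $m$ sufficiently large and do not optimize constants. Set

$$b=\sqrt{0.4\ln m},\qquad p=\overline\Phi(b)=\Theta(m^{-1/5}/b).$$

We use the standard estimates

$$\overline\Phi(x')\le e^{-(x'^2-x^2)/2}\,\overline\Phi(x)\quad(x'\ge x\ge0),\qquad \overline\Phi(b+v/b)/p\to e^{-v},\tag{2}$$

where the limit is locally uniform in $v\in\mathbb R$.

**Problem Formulation.** The network and initialization are those of [ALS+22]. The data are distinct unit vectors $x_1,\dots,x_n$ with labels $y_i\in[-1,1]$ and Gram matrix $G_{ij}=\langle x_i,x_j\rangle$. The weights $w_r(0)\sim\mathcal N(0,I_d)$ and uniform signs $a_r\in\{\pm1\}$ are independent, and the signs stay fixed. Let

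$$z_{ri}(t)=\langle w_r(t),x_i\rangle,\qquad u_i(t)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{z_{ri}(t)-b,0\}.$$

The residual is $e(t)=y-u(t)$ and the loss is $L(t)=\frac12\|e(t)\|^2$. Since $\mathbb E\,u_i(0)^2=\mathbb E\max\{Z-b,0\}^2\to0$, w.h.p. $\|u(0)\|=o(1)$ for fixed $n$.

**Definition 2.1 (Training with a detector).** Let $S_i(t)=\{r:z_{ri}(t)>b\}$ be the fire set of $x_i$. A detector reports a set $T_i(t)\subseteq S_i(t)$, and the update is

$$w_r(t+1)=w_r(t)+\frac{\eta a_r}{\sqrt m}\sum_{i:\,r\in T_i(t)}e_i(t)\,x_i .$$

Gradient descent is the case $T_i(t)=S_i(t)$. In *top-$k$ training*, $T_i(t)$ consists of the $\min\{k,|S_i(t)|\}$ neurons with the largest $z_{ri}(t)$. Ties are broken arbitrarily.

Taking difference quotients of the activation gives the exact identity

$$u_i(t+1)-u_i(t)=\frac\eta m\sum_{j=1}^nG_{ij}\,e_j(t)\sum_{r\in T_j(t)}\chi_{ri}(t).\tag{3}$$

Here $\chi_{ri}(t)\in[0,1]$. It equals $1$ if $r$ fires on $x_i$ at both times $t$ and $t+1$, and $0$ if $r$ fires at neither time.

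## 3 Lower Bound for Top-k Training

Fix $\gamma\in(0,4/5)$ and choose $\kappa\in(0,1]$ with $(1+\kappa)^2<5(1-\gamma)$. Then

$$m\,\overline\Phi((1+\kappa)b)\ge m^{\gamma+\Omega(1)}.\tag{4}$$

Put $s=\kappa/40$ and $\xi=s^2$. The dataset is

$$x_1,x_3=(\sqrt{1-\xi},\,\pm s,\,0),\qquad x_2,x_4=(\sqrt{1-\xi},\,0,\,\pm s),\qquad y=(1,-1,1,-1).$$

The pairs $\{1,3\}$ and $\{2,4\}$ are *opposite* and have inner product $1-2\xi$. The other pairs are *adjacent* and have inner product $1-\xi$. Thus $Gy=0$, $0\preceq G\preceq4I$, and all entries of $G$ lie in $[1/2,1]$.

**Theorem 3.1 (Formal version of Theorem 1.1).** *Let $1\le k\le m^\gamma$. W.h.p., for every step size $0<\eta\le\min\{\sqrt m,\,m/(2k)\}$ and every $t\ge0$, top-$k$ training on this dataset satisfies*

$$u(t)=\Big(I-\frac{\eta k}{m}G\Big)^tu(0).$$

*In particular, $\|u(t)\|\le\|u(0)\|$ and $\inf_{t\ge0}L(t)\ge2-o(1)$.*

The range of step sizes includes that of [SYZ21], and more generally every $\eta=O(1/p)$.

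### 3.1 Neurons at Initialization

Let $\varepsilon=\xi/100$ and $M=b^{1/4}$. Define $\ell$ by $m\overline\Phi(\ell)=kM$. By (4), $\ell\ge(1+\kappa)b$. Call a neuron $r$ *regular of type $i$* if

$$\ell\le z_{ri}(0)\le\ell+1\qquad\text{and}\qquad|z_{rj}(0)-G_{ij}\ell|\le\sqrt b\quad\text{for all }j.$$

Such a neuron has $z_{rj}(0)<\ell$ for $j\ne i$, so its type is unique. Call $r$ *exceptional* if it is not regular and $\max_iz_{ri}(0)\ge\ell$.

**Lemma 3.2 (Initialization).** *W.h.p. all of the following hold.*

1. *$\|u(0)\|\le\varepsilon$, and $\|w_r(0)\|\le4b$ for all $r$. For each $i$, the values $z_{ri}(0)$ are distinct.*
2. *There are at most $k/b$ exceptional neurons.*
3. *For each type and each sign $a_r$, there are between $k$ and $kM$ regular neurons.*

The proof is in Appendix A. We condition on these events, and the rest of the argument is deterministic. We divide the non-exceptional neurons into three classes.

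- The *runners* $B_i$ are the $k$ neurons with the largest $z_{ri}(0)$ among the regular neurons of type $i$ with $a_r=y_i$.
- The *sinkers* of type $i$ are the regular neurons of type $i$ with $a_r=-y_i$.
- All remaining non-exceptional neurons are *idle*.

An idle neuron $r$ satisfies $z_{ri}(0)<\min_{r'\in B_i}z_{r'i}(0)$ for every $i$.

### 3.2 Proof of Theorem 3.1

Define

$$\mu=\frac\eta{\sqrt m}\le1,\qquad\mu_i(t)=\mu\,y_ie_i(t),\qquad A_i(t)=\sum_{t'<t}\mu_i(t'),$$

$$h(t)=\ell+\mu t,\qquad\Delta(t)=\sqrt b+\varepsilon\mu t.$$

Call $t$ *early* if $\mu t\le b^{3/4}$, and *late* otherwise. For large $m$,

$$100\Delta(t)\le\xi h(t)\ \text{ for all }t,\qquad40\Delta(t)\le\mu t\ \text{ for late }t.\tag{5}$$

We say that $x_i$ *pushes* $r$ at step $t$ if $r\in T_i(t)$. This adds $a_ry_i\mu_i(t)x_i$ to $w_r$. The *deficit* of a runner $r\in B_i$ records the pushes it has missed from $x_i$ and those it has received from adjacent inputs:

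$$D_r(t)=\sum_{t'<t}\Big(\mu_i(t')\,\mathbf 1[r\notin T_i(t')]+\sum_{j\text{ adjacent to }i}\mu_j(t')\,\mathbf 1[r\in T_j(t')]\Big).$$

This runner *leads* at time $t$ if $z_{ri}(t)\ge\ell+A_i(t)-30\Delta(t)$.

We prove by induction that the following hold at every time $t$.

- **(P1)** $\|u(t)\|\le\|u(0)\|$.
- **(P2)** $z_{ri}(t)\ge z_{ri}(0)$ for all $i$ and all $r\in B_i$.
- **(P3)** If $t$ is late, at least $(1-\varepsilon)k$ runners of each $B_i$ lead.

We simultaneously prove the following for every step $t\to t+1$.

- **(Q1)** No idle neuron is pushed. A sinker of type $i$ is pushed only by $x_i$. A runner in $B_i$ is not pushed by the opposite input, nor by an adjacent input if $t$ is early.
- **(Q2)** If $t$ is late, $|T_i(t)\cap B_i|\ge(1-\varepsilon)k$ for all $i$.

The statements (P) hold at time $0$. Assume (P) up to time $t$ and (Q) for all earlier steps. We omit the argument $t$ where possible.

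Let $\tau_i$ be the $k$-th largest value of $z_{ri}$. At all times up to $t$, (P2) gives $\tau_i\ge\min_{r\in B_i}z_{ri}(0)\ge\ell>b$, so $|T_i|=k$. Also, (P1) gives $|\mu_i-\mu|\le\varepsilon\mu$, so $0<\mu_i\le2\mu$.

**Step 1: Positions and deficits.** Let $r\in B_i$. By (Q1), $w_r(t)$ equals $w_r(0)+A_ix_i$ minus a nonnegative combination of inputs whose coefficients sum to $D_r$. The entries of $G$ lie in $[1/2,1]$. Hence, for all $j$,

$$z_{ri}\ge z_{ri}(0)+A_i-D_r,\tag{6}$$

$$G_{ij}h-\Delta-D_r\ \le\ z_{rj}\ \le\ G_{ij}h+\Delta-D_r/2.\tag{7}$$

By (6), a runner with $D_r\le30\Delta$ leads.

In an early step, runners of $B_i$ incur deficit only by missing a push. The number that miss it equals the number of sinkers and exceptional neurons in $T_i$. A sinker of type $i$ starts with $z_{ri}\le\ell+1$, loses $\mu_i\le2$ at each push, and is pushed only while $z_{ri}\ge\ell$. So the values $\mu_i$ over all its pushes sum to at most $3$. For an exceptional neuron, the corresponding sum over early steps is at most $2(b^{3/4}+1)\le b$. The early steps therefore add at most

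$$3kM+k\le4kM\tag{8}$$

to the total deficit of $B_i$.

In a late step, (Q2) allows at most $\varepsilon k$ missed pushes in $B_i$, and at most $2\varepsilon k$ pushes from the two adjacent inputs. Thus

$$\sum_{r\in B_i}D_r\le4kM+6\varepsilon k\mu t\le6k\Delta.\tag{9}$$

The bounds (6)–(8) extend to time $t+1$ as soon as (Q1) is known for step $t$.

**Step 2: Idle neurons and sinkers.** Idle neurons have not moved, so they lie below every $\tau_i$. A sinker of type $i$ has moved only in direction $-x_i$, so it has $z_{rj}<\ell\le\tau_j$ for $j\ne i$. This proves (Q1) for these neurons. All their inner products are at most $\ell+1$.

**Step 3: Runners when $t$ is early.** For $r\in B_i$ and $j\ne i$, (5) and (7) give

$$z_{rj}\le(1-\xi)h+\Delta\le\ell+b^{3/4}-0.99\,\xi b<\ell.$$

So only $x_i$ can push $r$. This completes (Q1) and gives (P2) at time $t+1$. If $t+1$ is late, then by (8) at most $4kM/\sqrt b\le\varepsilon k$ runners of $B_i$ have deficit above $\sqrt b$. This gives (P3) at time $t+1$.

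**Step 4: Runners when $t$ is late.** By (9), more than $k/2$ runners of each type have $D_r\le12\Delta$. Every input has two adjacent inputs. Applying (7) to their runners gives

$$\tau_j\ge(1-\xi)h-13\Delta\qquad\text{for all }j.\tag{10}$$

If $r\in B_i$ and $j$ is opposite to $i$, then $z_{rj}\le(1-2\xi)h+\Delta<\tau_j$ by (5). This completes (Q1).

Suppose an adjacent input $x_j$ pushes $r\in B_i$. Then $z_{rj}\ge\tau_j$, so (7) and (10) force $D_r\le28\Delta$. Consequently,

$$D_r(t+1)\le28\Delta+6\le30\Delta\le A_i(t+1),$$

where the last inequality uses (5). By (6), this runner leads at time $t+1$ and satisfies (P2). For every other runner of $B_i$, the value $z_{ri}$ does not decrease. So (P2) holds at time $t+1$.

A leading runner of $B_i$ has $z_{ri}\ge h-31\Delta$. By (5), this exceeds both $\ell+1$ and $(1-\xi)h+\Delta$. On input $x_i$, it therefore ranks above all idle neurons, all sinkers, and all runners of other types. If $T_i$ omits a leading runner of $B_i$, then every member of $T_i$ is exceptional or is a leading runner of $B_i$. Otherwise $T_i$ contains all leading runners of $B_i$. By Lemma 3.2 in the first case and (P3) in the second, $T_i$ contains at least $(1-\varepsilon)k$ of them. This proves (Q2).

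Each of these runners still leads at time $t+1$. We showed this above if an adjacent input pushes it, and otherwise $z_{ri}-A_i$ is unchanged. This proves (P3) at time $t+1$.

**Step 5: Every pushed neuron fires on all inputs.** We have $\tau_i\ge\max\{\ell,h/2\}$. For early $t$ this follows from $h\le2\ell$, and for late $t$ from (5) and (10).

For any neuron $r$, including an exceptional one, $|z_{ri}(0)-z_{rj}(0)|\le4b\cdot2s$. Each push changes this difference by at most $2\mu\cdot2\xi$, and $r$ receives at most four pushes per step. Hence

$$|z_{ri}-z_{rj}|\le8sb+16\xi\mu t\le8sb+32\xi\tau_i.$$

For $r\in T_i$ and every $j$, it follows that

$$z_{rj}\ge(1-32\xi)(1+\kappa)b-8sb\ge(1+\kappa/2)b.$$

One step changes $z_{rj}$ by at most $8$, so $r$ fires on every input at both times $t$ and $t+1$. Every inner sum in (3) therefore equals $k$. Since $Gy=0$,

$$u(t+1)=u(t)+\frac{\eta k}mG\,(y-u(t))=\Big(I-\frac{\eta k}mG\Big)u(t).$$

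This matrix has operator norm at most $1$, because $\eta k/m\le1/2$. This proves (P1) at time $t+1$ and completes the induction. Finally, $L(t)\ge\frac12(2-\|u(0)\|)^2=2-o(1)$. ∎

### 3.3 Other Forward Passes and Optimizers

One may also truncate the forward pass to the top $k$ neurons, or change the update rule. The same obstruction applies to all such variants until some weight has moved by $\Omega(\sqrt{\log m})$.

**Proposition 3.3.** *Let $1\le k\le m^\gamma$. Take $n\le m$ unit vectors, in any dimension, with pairwise distances at most $\kappa/20$. W.h.p. the following holds for every sequence of weights that starts from the initialization. Suppose each step $t<T$ changes only neurons in the top-$k$ sets $T_i(t)$, and $\|w_r(t)-w_r(0)\|\le\kappa b/4$ for all $r$ and $t\le T$. Then there is a vector $v$ with $u_i(T)=u_i(0)+\langle v,x_i\rangle$ for all $i$.*

*Proof.* By (4) and the Chernoff bound, w.h.p. every input has $k$ neurons with $z_{ri}(0)\ge(1+\kappa)b$. Also, $|z_{ri}(0)-z_{rj}(0)|\le\kappa b/5$ for all $r,i,j$, except with probability at most $2m^3e^{-8b^2}=o(1)$.

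If $r\in T_i(t)$, then $z_{ri}(t)\ge(1+3\kappa/4)b$, so $z_{ri}(0)\ge(1+\kappa/2)b$. Hence $z_{rj}(0)\ge(1+3\kappa/10)b$ and $z_{rj}(T)>b$ for all $j$. Every changed neuron thus fires on all inputs at times $0$ and $T$. Take $v=m^{-1/2}\sum_ra_r(w_r(T)-w_r(0))$. ∎

On our four points this gives $\langle y,u(T)\rangle=\langle y,u(0)\rangle$, and so $L(T)\ge2-o(1)$.

## 4 Characterization of Safe Detectors

**Definition 4.1 (Rank-based detector).** A *recall curve* is a function $g:(0,1]\to[0,1]$ with $\int_0^1g>0$ and $g(x)=\nu([x,1])$ for a finite signed measure $\nu$ on $(0,1]$. Given a sampling rate $q\in[m^{-1/5},1]$, the *$(g,q)$-detector* sorts $S_i(t)$ by decreasing $z_{ri}(t)$. It reports the $j$-th neuron with probability $q\,g(j/|S_i(t)|)$, using fresh independent coins.

In this section $g$ and $n$ are fixed, while $q$, $\eta$ and the data may depend on $m$. A dataset is *$\delta$-spread* if $\|x_i-x_j\|\ge\delta/b$ for all $i\ne j$. We write $\alpha=\eta qp$ for the normalized step size, and assume $1/m\le\alpha\le1/n$.

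**Theorem 4.2 (Formal version of Theorem 1.2).** *Train with the $(g,q)$-detector, and let $N_g$ be as in (1).*

1. *Suppose $N_g\ge0$ on $\mathbb R$. For all $n$ and $\delta>0$ there is $\lambda>0$ such that, on every $\delta$-spread dataset of size $n$, w.h.p. $L(t)\le(1-\lambda\alpha)^tL(0)$ for all $t\le e^{\sqrt m}$.*
2. *Suppose $N_g(\omega_0)<0$ for some $\omega_0$. There are $n$, $\delta>0$ and $\delta$-spread datasets of size $n$, with labels $\pm1$, on which w.h.p. $L(t)\ge q^2\sqrt m$ for some $t=O(\alpha^{-1}\log m)$.*

### 4.1 The Kernel of a Detector

For $\rho\ge0$, let $Y_\rho=e^{\rho Z-\rho^2/2}$ and define

$$K_\theta(\rho)=\mathbb E\min\{\theta,Y_\rho\},\qquad K_g(\rho)=\int K_\theta(\rho)\,d\nu(\theta)=\mathbb E\int_0^{\min\{1,Y_\rho\}}g(x)\,dx.$$

Thus $0\le K_g\le1$ and $K_g(0)>0$. Let $H$ be the symmetric matrix with entries $H_{ij}=K_g(b\|x_i-x_j\|)$. Its operator norm is at most $n$.

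**Lemma 4.3 (Mixture of Gaussian kernels).** *For every $\rho\ge0$,*

$$K_g(\rho)=\frac1{2\pi}\int_{\mathbb R}\frac{N_g(\omega)}{\omega^2+1/4}\,e^{-(\omega^2+1/4)\rho^2/2}\,d\omega.$$

*In particular, $K_g$ and each $K_\theta$ extend continuously to $\rho=\infty$ with value $0$.*

*Proof.* Fourier inversion of $e^{-|v|/2}$ gives, for $Y>0$,

$$\min\{\theta,Y\}=\sqrt{\theta Y}\,e^{-|\ln(Y/\theta)|/2}=\frac1{2\pi}\int_{\mathbb R}\frac{\theta^{1/2-\mathrm i\omega}\,Y^{1/2+\mathrm i\omega}}{\omega^2+1/4}\,d\omega.$$

Moreover, $\mathbb E\,Y_\rho^{1/2+\mathrm i\omega}=e^{-(\omega^2+1/4)\rho^2/2}$. Take expectations and real parts, and integrate against $\nu$. Fubini's theorem applies because $\mathbb E\sqrt{Y_\rho}\le1$. ∎

Call the weights at time $t$ *near* if $\|w_r(t)-w_r(0)\|\le b^{-2}$ for all $r$. The next lemma is proved in Appendix B.

**Lemma 4.4 (One iteration).** *Fix $\epsilon>0$. W.h.p., for every $t\le e^{\sqrt m}$ such that the weights are near at times $t$ and $t+1$, we have $|S_i(t)|\le2mp$ for all $i$ and*

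$$\|e(t+1)-(I-\alpha H)e(t)\|\le\epsilon\alpha\|e(t)\|.$$

*If the detector is deterministic, the restriction on $t$ is unnecessary.*

The update rule gives

$$\|w_r(t+1)-w_r(0)\|\le\frac{\sqrt n}{qp\sqrt m}\cdot\alpha\sum_{t'\le t}\|e(t')\|.$$

Since $p\sqrt m=m^{3/10-o(1)}$, the weights are near at time $t+1$ whenever

$$\alpha\sum_{t'\le t}\|e(t')\|=O(qm^{1/4}).\tag{11}$$

### 4.2 Proof of Theorem 4.2

**Part 1.** The function $N_g$ is continuous and nonnegative. It is not identically zero, since $K_g(0)>0$. Gaussian kernels are strictly positive definite on distinct points. By Lemma 4.3, so is $K_g(\|v-v'\|)$ in every Euclidean space.

We claim that its smallest eigenvalue is bounded away from zero over all $n$-point sets with pairwise distances at least $\delta$. Such sets can be placed in $\mathbb R^n$. From any sequence of them, extract a subsequence on which all distances converge in $[\delta,\infty]$. Group together the points at finite limiting distance. After translation and a further extraction, each group converges to a set of distinct points. The limiting kernel matrix is then block diagonal with positive definite blocks. This proves the claim.

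Applying the claim to the points $bx_i$ gives $2\lambda I\preceq H\preceq nI$ for some $\lambda=\lambda(g,n,\delta)>0$. By Lemma 4.4 with $\epsilon=\lambda$,

$$\|e(t+1)\|\le(1-\lambda\alpha)\|e(t)\|$$

as long as the weights stay near. If this holds for all steps before $t$, then $\alpha\sum_{t'\le t}\|e(t')\|\le\|e(0)\|/\lambda=O(1)$. Since $qm^{1/4}\ge1$, condition (11) holds and the induction continues.

**Part 2.** We construct a dataset whose label vector is an eigenvector of $H$ with a negative eigenvalue. Choose $\delta$ so that $\beta(\omega):=e^{-(\omega^2+1/4)\delta^2/2}$ satisfies $\beta(\omega_0)=1/3$. For an integer $J$ and $v\in\{\pm1\}^{3J}$, put

$$x_v=\Big(\sqrt{1-\tfrac{3J\delta^2}{4b^2}},\ \tfrac{\delta}{2b}\,v\Big),\qquad y_v=v_1\cdots v_J.$$

Then $b^2\|x_v-x_{v'}\|^2=\delta^2\operatorname{dist}(v,v')$, where $\operatorname{dist}$ is Hamming distance. So the data are $\delta$-spread and $H$ does not depend on $m$.

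The matrix $(\beta^{\operatorname{dist}(v,v')})$ is a tensor power of $\left(\begin{smallmatrix}1&\beta\\\beta&1\end{smallmatrix}\right)$. It has eigenvector $y$ with eigenvalue $F(\beta)^J$, where $F(\beta)=(1-\beta)(1+\beta)^2$. By Lemma 4.3, $y$ is an eigenvector of $H$ with eigenvalue

$$\frac1{2\pi}\int_{\mathbb R}\frac{N_g(\omega)}{\omega^2+1/4}\,F(\beta(\omega))^J\,d\omega.\tag{12}$$

The function $N_g$ is bounded, even and continuous, so it is negative on a neighborhood of $\{\pm\omega_0\}$. On $[0,1]$, $F$ has its unique maximum at $1/3$. Hence $F(\beta(\omega))\le c_1<F(1/3)$ outside that neighborhood. On a smaller neighborhood, $F(\beta(\omega))\ge c_2>c_1$ and $N_g(\omega)\le N_g(\omega_0)/2$. So (12) is at most $O(c_1^J)-\Omega(c_2^J)$. Fix $J$ large enough that it is negative.

Let $P$ project onto the negative eigenspaces of $H$, and let $-4\lambda$ be the negative eigenvalue closest to zero. Since $Py=y$ and $\|u(0)\|=o(1)$, the inequality

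$$\|(I-P)e(t)\|\le\|Pe(t)\|\tag{13}$$

holds at $t=0$. Suppose (13) holds at time $t$ and the weights stay near. Then $\|e(t)\|\le2\|Pe(t)\|$, and Lemma 4.4 with $\epsilon=\lambda$ gives

$$\|Pe(t+1)\|\ \ge\ (1+2\lambda\alpha)\|Pe(t)\|\ \ge\ \|(I-P)e(t+1)\|.$$

So (13) persists and $\|Pe(t)\|$ grows geometrically. This growth implies $\alpha\sum_{t'\le t}\|e(t')\|=O(\|e(t)\|)$. While $L(t)<q^2\sqrt m$, condition (11) therefore holds and the induction continues. The loss must reach $q^2\sqrt m$ within $O(\alpha^{-1}\log m)$ steps. ∎

### 4.3 Consequences

**Corollary 4.5.**

1. *Every positive constant curve is safe. So is every non-increasing curve with $g(1)\ge1/2$.*
2. *Let $0\le c<1/2$ and $0<\theta<1$. The curve equal to $1$ on $(0,\theta]$ and $c$ on $(\theta,1]$ is unsafe exactly when $\sqrt\theta>c/(1-c)$. Hence the constant $1/2$ in item 1 is optimal.*
3. *Keeping only the top $\theta$ fraction is unsafe for every $0<\theta<1$, and four data points suffice.*
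4. *For every $\epsilon\in(0,1)$, some curve with $g\ge1-\epsilon$ is unsafe.*

*Proof.* (1) A constant curve has $N_g=g(1)$. For a non-increasing curve, $\nu$ is nonnegative, has mass at most $1$, and has an atom $g(1)$ at $1$. Hence $N_g\ge2g(1)-1$.

(2) Here $N_g(\omega)=c+(1-c)\sqrt\theta\cos(\omega\ln\theta)$.

(3) Embed the square $\{\pm1\}^2$ with side $\delta/b$ as in Part 2, with labels $y_v=v_1v_2$. Let $\psi=\theta-K_\theta$. The eigenvalue of $y$ is

$$K_\theta(0)-2K_\theta(\delta)+K_\theta(\sqrt2\delta)=2\psi(\delta)-\psi(\sqrt2\delta).$$

If this were nonnegative for all $\delta$, then $\psi(2^{-j/2})\ge2^{-j}\psi(1)>0$ for all $j\ge0$. But $\psi(\rho)\le\Pr[Y_\rho<\theta]=o(\rho^2)$ as $\rho\to0$. So the eigenvalue is negative for some $\delta$, and the rest of Part 2 applies.

(4) Let $\nu$ have an atom $1$ at $1$ and atoms $(-1)^{j+1}\epsilon$ at $e^{-j\zeta}$, for $j=2,\dots,2J+1$. Then $g$ takes only the values $1$ and $1-\epsilon$. Moreover, $N_g(\pi/\zeta)=1-\epsilon\sum_je^{-j\zeta/2}$, which is negative for $J>1/\epsilon$ and small $\zeta>0$. ∎

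**Corollary 4.6 (The exponent $4/5$ is tight).** *Let $k\ge m^{4/5}$ and $\eta=m^{1/5}$. On every fixed dataset, top-$k$ training w.h.p. satisfies $L(t)\to0$.*

*Proof.* Gradient descent is the deterministic case $g\equiv1$, $q=1$, and here $\alpha=\Theta(1/b)$. So the proof of Part 1 applies for all $t$. Along this trajectory $|S_i(t)|\le2mp\le k$, so top-$k$ training coincides with it. ∎

The same step size is covered by Theorem 3.1.

**Remark 4.7.** On a fixed dataset, $H\to K_g(0)I$. The argument of Part 1 then gives convergence for every recall curve. Thus the datasets in Part 2 must depend on $m$, whereas a polynomial saving by top-$k$ selection already fails on a fixed dataset.

## 5 Conclusion

Selecting the largest inner products cannot lower the exponent $4/5$ of [ALS+22] while keeping its guarantee of convergence. For rank-based detectors, convergence is decided by the sign of $N_g$, and a high overall recall is neither necessary nor sufficient.

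Our results leave the following questions open.

- With a truncated forward pass, Proposition 3.3 applies only while the weights move by at most $\kappa b/4$. Does failure persist for all time?
- Theorem 4.2 fixes $n$. Does the same condition suffice when $n$ is a small power of $m$?
- For an unsafe recall curve, we follow the loss until it reaches $q^2\sqrt m$. Can training recover afterwards?

## References

[ALS+22] J. Alman, J. Liang, Z. Song, R. Zhang, D. Zhuo. Bypass exponential time preprocessing: Fast neural network training via weight-data correlation preprocessing. arXiv:2211.14227.

[BHRS20] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410.

[CLP+21] B. Chen et al. MONGOOSE: A learnable LSH framework for efficient neural network training. ICLR 2021.

[CMF+20] B. Chen et al. SLIDE: In defense of smart algorithms over hardware acceleration for large-scale deep learning systems. MLSys 2020.

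[DHS+22] Y. Deng, H. Hu, Z. Song, O. Weinstein, D. Zhuo. Training overparametrized neural networks in sublinear time. arXiv:2208.04508.

[DZPS19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.

[EMG24] L. Eilers, R.-M. Memmesheimer, S. Goedeke. A generalized neural tangent kernel for surrogate gradient learning. NeurIPS 2024.

[HR89] J. Hüsler, R.-D. Reiss. Maxima of normal random vectors: Between independence and complete dependence. *Statistics & Probability Letters* 7, 1989.

[Lew01] A. Lewis. A simple option formula for general jump-diffusion and other exponential Lévy processes. Working paper, 2001.

[LK21] F. Liao, A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. arXiv:2112.02668.

[MJS21] A. Mohtashami, M. Jaggi, S. Stich. Masked training of neural networks with partial gradients. arXiv:2106.08895.

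[QSY23] L. Qin, Z. Song, Y. Yang. Efficient SGD neural network training via sublinear activated neuron identification. arXiv:2307.06565.

[SRMW17] X. Sun, X. Ren, S. Ma, H. Wang. meProp: Sparsified back propagation for accelerated deep learning with reduced overfitting. ICML 2017.

[SYZ21] Z. Song, S. Yang, R. Zhang. Does preprocessing help training over-parameterized neural networks? NeurIPS 2021.

[ZYR+19] Z. Zhang, P. Yang, X. Ren, Q. Su, X. Sun. Memorized sparse backpropagation. arXiv:1905.10194.

## Appendix

### A Proof of Lemma 3.2

The bound on $u(0)$ was noted in Section 2, and distinctness holds almost surely. In $\mathbb R^3$, $\Pr[\|w_r(0)\|>4b]=O(be^{-8b^2})=o(1/m)$. A union bound proves item 1.

Condition on $z_{ri}(0)\ge\ell$. By (2), $z_{ri}(0)>\ell+1$ has probability at most $e^{-\ell}$. Each variable $z_{rj}(0)-G_{ij}z_{ri}(0)$ is a centered Gaussian of variance at most $1$, independent of $z_{ri}(0)$. So $r$ fails to be regular of type $i$ with conditional probability at most

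$$e^{-\ell}+6e^{-(\sqrt b-1)^2/2}\le e^{-b/3}.$$

The expected number of exceptional neurons is thus at most $4kMe^{-b/3}=o(k/b)$. Markov's inequality proves item 2.

Each count in item 3 is binomial with mean $(1-o(1))kM/2$. Since $M\to\infty$, Chebyshev's inequality proves item 3. ∎

### B Proof of Lemma 4.4

It suffices to show that every subsequence of widths has a further subsequence on which the conclusion holds w.h.p. So assume that $b\|x_i-x_j\|\to\rho_{ij}\in[0,\infty]$ for all $i,j$. For $\theta\in(0,1]$, let $b_\theta=b+\ln(1/\theta)/b$.

**Step 1: One neuron.** We claim that

$$\Pr[z_{ri}(0)>b,\ z_{rj}(0)>b_\theta]/p\to K_\theta(\rho_{ij}).\tag{14}$$

Suppose first that $\rho=\rho_{ij}$ is finite. By (2), $\overline\Phi(b_\theta)/p\to\theta$. Conditioned on $z_{rj}(0)>b_\theta$, the variable $b(z_{rj}(0)-b_\theta)$ converges in distribution to a standard exponential $X$. Write

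$$z_{ri}(0)=G_{ij}z_{rj}(0)+\sqrt{1-G_{ij}^2}\,Z$$

with $Z$ independent of $z_{rj}(0)$. Since $b^2(1-G_{ij})\to\rho^2/2$, the conditional law of $b(z_{ri}(0)-b)$ converges to that of $\ln(1/\theta)+X+\rho Z-\rho^2/2$. This limit has no atoms and is positive with probability $\mathbb E\min\{1,Y_\rho/\theta\}$. This gives (14).

Now suppose $\rho_{ij}=\infty$. The event implies $\langle w_r(0),x_i+x_j\rangle>2b$, and $\|x_i+x_j\|^2=4-\|x_i-x_j\|^2$. By (2), its probability is at most $p\,e^{-b^2\|x_i-x_j\|^2/8}=o(p)$. This gives (14) again.

**Step 2: Rank sets.** Error terms in this step are in probability over the initialization. Fix $\theta$ and let $V_j^\theta=\{r:z_{rj}(0)>b_\theta\}$. By (2), (14) and Chebyshev's inequality,

$$|V_j^\theta|=(\theta+o(1))mp,\qquad|S_i(0)\cap V_j^\theta|=(K_\theta(\rho_{ij})+o(1))mp.$$

By (2) and Markov's inequality, only $o(mp)$ neurons have $|z_{rj}(0)-b_\theta|\le b^{-2}$. So, simultaneously for all near weights, the set $\{r:z_{rj}>b_\theta\}$ differs from $V_j^\theta$ in $o(mp)$ neurons. The case $\theta=1$ gives $|S_j|=(1+o(1))mp$.

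Let $U_j^\theta$ consist of the $\lfloor\theta|S_j|\rfloor$ highest-ranked neurons for $x_j$. Both $U_j^\theta$ and $\{r:z_{rj}>b_\theta\}$ are initial segments of the ranking, and both have size $(\theta+o(1))mp$. Hence

$$\frac{|S_i(0)\cap U_j^\theta|}{mp}=K_\theta(\rho_{ij})+o(1),\tag{15}$$

uniformly over near weights. The left side and $K_\theta(\rho_{ij})$ are non-decreasing in $\theta$ and vanish at $\theta=0$, and the latter is $1$-Lipschitz in $\theta$. Applying (15) on arbitrarily fine finite grids shows that it is also uniform in $\theta$.

**Step 3: The detector's coins.** Condition on the process up to a time $t$ at which the weights are near. Then $|S_i(0)\cap T_j(t)|$ is a sum of independent indicators with mean

$$q\int|S_i(0)\cap U_j^\theta|\,d\nu(\theta)=qmp\,(K_g(\rho_{ij})+o(1)).$$

Let $R_i=\{r:|z_{ri}(0)-b|\le b^{-2}\}$. The count $|R_i\cap T_j(t)|$ is also such a sum, with mean $o(qmp)$. By Bernstein's inequality, either count deviates from its mean by more than $qmp/b$ with probability at most

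$$2\exp(-\Omega(qmp/b^2))\le\exp(-m^{3/5-o(1)}).$$

A union bound covers all $i,j$ and $t\le e^{\sqrt m}$. For a deterministic detector there is no deviation, so no restriction on $t$ is needed.

**Step 4: The residual.** If the weights are also near at time $t+1$, then $\chi_{ri}(t)=\mathbf 1[r\in S_i(0)]$ for all $r\notin R_i$. Therefore

$$\sum_{r\in T_j(t)}\chi_{ri}(t)=qmp\,(K_g(\rho_{ij})+o(1)).$$

If $\rho_{ij}$ is finite then $G_{ij}\to1$, and otherwise $K_g(\rho_{ij})=0$. In both cases $G_{ij}K_g(\rho_{ij})=H_{ij}+o(1)$. Substituting into (3) gives

$$e(t+1)=(I-\alpha H+\alpha E_t)\,e(t),$$

where the entries of $E_t$ are $o(1)$ uniformly in $t$. Since $n$ is fixed, the lemma follows. ∎
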